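# The smoothed complexity of the alternating heuristic for stochastic K-adaptability

Claude

*Autonomous unpublished manuscript*

**Abstract** In stochastic K-adaptability, one prepares $k$ feasible solutions and uses the best of them in each of $l$ cost scenarios. A natural heuristic alternates between partitioning the scenarios and optimizing one solution for each class. For the Spanning Tree Problem and the Shortest Path Problem, we determine for every fixed $k$ whether its smoothed complexity is polynomial. Here all costs are independent with bounded densities, and the number of iterations is maximized over all start partitions. For spanning trees and $k=2$, the expectation of this number is polynomial in the instance size and the density bound. For spanning trees and every fixed $k\ge3$, it can be exponential in a power of the instance size. For shortest paths, this happens already for $k=2$. The lower bounds use noise of inverse polynomial magnitude and a start partition that depends on the realized costs.

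## 1 Introduction

Many planning tasks take the form

$$\min\ \xi^\top x\quad\text{s.t. } x\in X, \tag{P}$$

where $X\subseteq\{0,1\}^n$ and the cost vector $\xi$ is revealed too late for (P) to be solved from scratch. In K-adaptability, one therefore prepares $k$ solutions in advance. The idea goes back to Bertsimas and Caramanis [4] and was developed for robust binary problems in [5,12]. Buchheim and Pruente [6] studied the stochastic version with scenarios $\xi_1,\dots,\xi_l$. With the probabilities absorbed into the costs, it reads

$$\min\ \sum_{j=1}^l\min\{\xi_j^\top x_1,\dots,\xi_j^\top x_k\}\quad\text{s.t. } x_1,\dots,x_k\in X. \tag{mEm}$$

This is also a segmentation problem in the sense of Kleinberg et al. [13].

Even for trivial problems (P), Problem (mEm) is NP-hard for $k\ge2$ and inapproximable for $k\ge3$ [6]. The method that scaled best in the experiments of [6] is a heuristic that alternates between solutions and partitions of the scenarios. Buchheim and Pruente point out that they have no polynomial bound on its number of iterations. They give an instance with four scenarios on which it visits every partition into two classes.

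Smoothed analysis [17] is the standard way to explain such a gap. It succeeds for the similar $k$-means method [2] and for local search for Max-Cut on complete graphs [1]. Quasi-polynomial bounds have been shown for Max-Cut on general graphs [8,9] and for the swap neighborhood on complete graphs [7]. In the other direction, Michel and Scott [14] found sparse graphs with random weights on which some executions of the 3-flip algorithm are superpolynomially long. Our setting differs from theirs in that the algorithm is deterministic and every scenario has a random cost on every edge.

**Contribution** We obtain the following classification for the two graph problems considered in [6], where $\nu=n+l$.

| Underlying problem | $k=2$ | fixed $k\ge3$ |
|---|---|---|
| Spanning Tree | polynomial | $2^{\nu^{\Omega(1)}}$ |
| Shortest Path | $2^{\nu^{\Omega(1)}}$ | $2^{\nu^{\Omega(1)}}$ |

The entries refer to independent costs with polynomially bounded densities. As in [1,2,9], they refer to the worst start, chosen after the costs are drawn. The lower bounds hold on complete graphs and directed square grids, respectively. They say nothing about starts chosen independently of the costs.

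Like the analyses in [1,9], our upper bound finds many independent linear forms that nearly vanish during a slow part of a run. We do not take a union bound over sequences of moves, however. We reconstruct the moves from the values of these forms and a short string of hints, in the spirit of the witness arguments in [15].

The lower bounds cancel noise by subset sums, an idea also used in [14]. For trees, our upper bound shows that this alone cannot suffice. We use the third class to run a clocked computation in which every move is almost a tie, much as in low-dissipation models of computing [3].

**Outline** Section 2 fixes the model. Section 3 proves the upper bound. Section 4 develops tools for the lower bounds and applies them to shortest paths. Section 5 treats three or more spanning trees, and Section 6 concludes.

## 2 Preliminaries

We use the terminology of [6]. A partition $S_1,\dots,S_k$ of the scenarios *induces* solutions $x_i\in\arg\min_{x\in X}\sum_{j\in S_i}\xi_j^\top x$. Conversely, solutions induce the partition that puts each scenario $j$ into a class $i$ minimizing $\xi_j^\top x_i$. Ties are broken lexicographically.

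> **Alternating Heuristic** (the Basic Heuristic of [6])
> 1. Start with a partition of the scenarios into $k$ classes.
> 2. Compute the induced solutions, and then the partition they induce.
> 3. Repeat Step 2 until the partition does not change.

**Definition 1** Let $\phi\ge1$. An instance is *$\phi$-smooth* if the costs $\xi_{je}$ are independent, take values in $[-1,1]$, and have densities bounded by $\phi$. The random variable $T$ is the largest number of iterations of the heuristic over all start partitions.

A bound on $T$ also covers restarts from partitions computed from the costs, such as those in the Improved Heuristic of [6].

## 3 A Polynomial Bound for Two Spanning Trees

**Theorem 1** *There is an absolute constant $C$ with the following property. If $k=2$ and $X$ is the set of spanning trees of a connected multigraph, then every $\phi$-smooth instance satisfies $\mathbb E(T)\le(\nu\phi)^C$.*

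### 3.1 Recurrent Intervals

Almost surely, the costs are linearly independent over $\mathbb Q$. Then each non-empty class has a unique optimal tree, and no scenario is indifferent between distinct trees.

The *value* of a partition is the total cost of its classes under their induced trees. It is largest exactly when a class is empty or the two trees coincide. This can occur only in the first three iterations, which we discard. Afterwards the value strictly decreases until the heuristic stops.

Let $y^t$ be the indicator vector of class 1 in iteration $t$, and let $x_1^t,x_2^t$ be the induced trees. A *step* leads from $(y^t,x_1^t,x_2^t)$ to $(y^{t+1},x_1^{t+1},x_2^{t+1})$, where $y^{t+1}\ne y^t$. The vectors $y^t$ are pairwise distinct. The differences $x_1^t-x_2^t$ are pairwise distinct over all steps as well, since they determine $y^{t+1}$.

A scenario *changes* in a step if it changes its class, and an edge changes if it enters or leaves one of the trees. Put $M=3^{12}$. An interval of steps is *recurrent* if at least half of the scenarios and edges that change in it do so in at least $M$ steps. It is *$\varepsilon$-slow* if the value decreases by at most $\varepsilon$ in total.

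**Lemma 1** *For some $T_0=\nu^{O(1)}$, any $T_0$ consecutive steps contain a recurrent interval.*

**Proof** Let $s(W)$ count the scenarios and edges changing in an interval $W$. If $W$ is not recurrent and is split into $4M$ equal parts $W_i$, then

$$\sum_i s(W_i)\le M\,s(W)+4M\,s(W)/2=3M\,s(W).$$

By induction, an interval of length $(4M)^h$ without a recurrent subinterval has $s(W)\ge(4/3)^h$. But $s(W)\le\nu$. $\square$

Choose $\Lambda=O(\nu+\log\phi)$ with $2\phi\,l\,3^n2^{-\Lambda}\le2^{-l}$. Call the costs *regular* if $|\xi_j^\top a|\ge2^{-\Lambda}$ for all $j$ and all non-zero $a\in\{0,\pm1\}^n$. This fails with probability at most $2^{-l}$.

### 3.2 Reconstructing a Slow Interval

Fix regular costs, $\varepsilon\le1$, and an $\varepsilon$-slow recurrent interval of at most $T_0$ steps. Let $J$ and $E$ be the sets of scenarios and edges that change in it. Both are non-empty. Put $s=|J|+|E|$ and $w=(\xi_{je})_{j\in J,e\in E}$. From now on, we restrict $y^t$ to $J$ and $x_i^t$ to $E$.

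A *form* is an integer $J\times E$ matrix $b$, and its *value* is $\langle b,w\rangle$. We describe a deterministic *decoder* that reproduces the interval without seeing $w$. It knows $\varepsilon$ and all costs outside $J\times E$, and it has two inputs.

- A string of *hints* over an alphabet of size $(\nu\phi)^{O(1)}$. Hints used during the interval are labeled with the step and the scenario or class they concern.
- A *tape* of real numbers. Each entry is the value of a form, and these *tape forms* will be linearly independent.

Let $r$ be the final length of the tape.

The first hints give $J$, $E$, the number of steps, and the initial $y,x_1,x_2$. They also give, for $i=1,2$, the graph $G_i$ obtained by contracting the edges outside $E$ that belong to tree $i$ and deleting the other edges outside $E$. This graph has at most $|E|+1$ vertices, so $O(s)$ symbols suffice so far.

**(a) Replacing the offsets.** On $E$, the edge weights of the two classes are $\theta+w^\top y$ and $\kappa-\theta-w^\top(y-\mathbf1)$. Here $\kappa=\sum_{j\notin J}\xi_j$ is known to the decoder. The offset $\theta$, the contribution of the unchanging scenarios in class 1, is not known and is too expensive to describe.

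A *comparison* consists of a class $i$, a vector $y^t$ of the interval, and a vector $d=\mathbf1_e-\mathbf1_f$ with distinct $e,f\in E$. Put $z=y^t$ if $i=1$ and $z=y^t-\mathbf1$ if $i=2$. The form of the comparison is $zd^\top$. Up to a sign depending on $i$, the weight difference between $e$ and $f$ is

$$h(\theta)=d^\top\theta+\langle zd^\top,w\rangle-(i-1)\,d^\top\kappa .$$

Consider the hyperplanes $h=0$ and $h=\pm\varepsilon$ for all comparisons, with $\theta$ varying in $\mathbb R^E/\mathbb R\mathbf1$. Their normals span the dual space. Hence the closure of the face containing the true $\theta$ has a vertex $\hat\theta$. For every comparison:

1. If $h(\hat\theta)\ne0$, then $h(\theta)$ has the same sign.
2. If $h(\hat\theta)=0$, then $h(\theta)=d^\top(\theta-\hat\theta)$.
3. If $|h(\theta)|\le\varepsilon$, then $|h(\hat\theta)|\le\varepsilon$.

The vertex is defined by $|E|-1$ comparisons whose vectors $d_p$ are linearly independent. Let $\sigma_p=z_pd_p^\top$ be their forms. For each $p$, hints give $d_p$, the class, the number $h(\hat\theta)\in\{0,\pm\varepsilon\}$, and whether $z_p=0$. Further hints give the weak order of the entries of $\theta-\hat\theta$. This takes $O(s)$ symbols.

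The non-zero $\sigma_p$ are linearly independent. Their values, which lie in $[-2l,2l]$, are the first entries of the tape. From them the decoder computes $\hat\theta$. By properties 1 and 2, it can now decide any comparison as soon as it knows the value of its form.

The decoder does not yet know the vectors $z_p$, so we call these tape forms *pending*. Let $V$ be the span of the tape forms that are not pending. Initially $V=\{0\}$. The decoder always knows $V$ and all values on $V$.

**(b) Learning a form.** Suppose the decoder has a form $b\notin V$ and an interval of length $4\varepsilon$ containing its value. A hint says which of two cases applies.

If $b$ is independent of all tape forms so far, including the pending ones, it becomes the next tape form, and the decoder reads its value.

Otherwise $V+\mathbb Rb=V+\mathbb R\tau$ for some $\tau=\sum_{p\in I}\lambda_p\sigma_p$, where $I$ is a non-empty set of pending indices and all $\lambda_p\ne0$. Hints give $I$, and the decoder computes

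$$Z_I=(V+\mathbb Rb)\cap\Big\{\sum_{p\in I}u_pd_p^\top:u_p\in\mathbb R^J\Big\}.$$

The coordinates $(u_p)_j$ are linear functionals on $Z_I$. Hints name at most $\dim Z_I$ coordinates that vanish at $\tau$ and span all coordinates vanishing at $\tau$. A coordinate then vanishes at $\tau$ if and only if it lies in their span. This reveals the support of $z_p$ for each $p\in I$, and hence $z_p$ itself, since its class is known. These forms cease to be pending.

In both cases, $b$ now belongs to $V$.

**(c) Updating a tree.** Given $y^{t+1}$, the decoder starts from $x_i^t$. As long as $G_i$ has an improving edge exchange whose form lies in $V$, it performs the first one.

If none is left but the tree is not optimal, then some improving exchange has a form $b\notin V$, and a hint names it. Its improvement is at most $\varepsilon$, because the interval is slow. By property 3, the decoder knows the value of $b$ up to $\pm\varepsilon$. It learns $b$ by (b) and continues until it reaches $x_i^{t+1}$.

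**(d) Updating the partition.** Put $a=x_1^t-x_2^t$. The next class of scenario $j$ is determined by the sign of

$$\mu_j(a)=\beta_j+w_j^\top a,$$

where $\beta_j$ is the unknown contribution of the edges outside $E$. If $j$ moves, then $|\mu_j(a)|\le\varepsilon$.

The decoder maintains the affine hull $A_j$ of the vectors $a$ at which $j$ has moved. It ensures that $\mathbf1_j(a-a')^\top\in V$ for all $a,a'\in A_j$. It can therefore maintain an estimate $\hat\mu_j$ on $A_j$ that differs from $\mu_j$ by a constant. If $a\notin A_j$, it predicts that $j$ stays. Otherwise it predicts according to $\hat\mu_j(a)$. Every wrong prediction is reported by a hint and handled as follows.

- *Extension*, if $a\notin A_j$. At the first move of $j$, put $a^0=a$ and $\hat\mu_j(a^0)=0$. At later moves, the form $\mathbf1_j(a-a^0)^\top$ has value in $[-2\varepsilon,2\varepsilon]$. The decoder learns it, unless it is already in $V$. In both cases, $a$ is added to $A_j$.
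- *Correction*, if $a\in A_j$. The hint includes $\mu_j(a)$ with relative error at most $1/Q$, where $Q=4n+5$, and the decoder resets its estimate accordingly. By regularity, this takes one symbol.

At the end of the interval, the decoder knows all $y^t$. Hints identify the remaining pending forms by their indices $t$, and the decoder outputs the list of all tape forms.

The bound on the corrections in the next lemma is a variant of a lemma of Goemans on geometrically decreasing subset sums, see [16].

**Lemma 2** *The decoder uses $O(s+r)$ hint symbols.*

**Proof** Each call of (b) increases $\dim V$, so there are at most $r$ calls. This also bounds the number of hints in (c). The sets $I$ of different calls are disjoint. Since the $d_p$ are independent, the spaces $Z_I$ form a direct sum inside the final $V$. Hence $\sum|I|\le s$ and $\sum\dim Z_I\le r$.

Let $D_j-1$ be the final dimension of $A_j$. Forms in different rows are independent, so $\sum_jD_j\le r+s$. Scenario $j$ has $D_j$ extensions. We claim that it has fewer than $2D_j$ corrections.

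Otherwise, let $D=D_j$ and let $a_1,\dots,a_{2D}$ be the vectors of its first corrections. A wrong prediction at $a\in A_j$ implies $|\mu_j(a)|\le|\mu_j-\hat\mu_j|$. Therefore

$$0<|\mu_j(a_{i+1})|\le|\mu_j(a_i)|/Q.$$

It follows that the $Q^{2D}$ sums $\sum_ic_i\mu_j(a_i)$ with $c_i\in\{0,\dots,Q-1\}$ are distinct. So are the integer vectors $\sum_ic_i(1,a_i)$. These lie in a space of dimension $D$ and have entries of absolute value below $2DQ$, so there are at most $(4DQ)^D$ of them. Thus $Q\le4D\le4n+4$, a contradiction. $\square$

**Lemma 3** *We have $r\ge2s$.*

**Proof** Let $s_J$ scenarios and $s_E$ edges change in at least $M$ steps, so that $s_J+s_E\ge s/2$.

Such a scenario moves at $3^{12}$ distinct points of $\{0,\pm1\}^E$. Hence $\dim A_j\ge12$, and $r\ge12s_J$.

Such an edge $e$ changes at least $M/2$ times in one class. Each time, (c) performs an exchange with a form $z(\mathbf1_e-\mathbf1_f)^\top\in V$, and the vectors $z$ are distinct. As $M/2\ge2^{12}$, we can choose twelve of these forms with independent $z$.

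Order $E$ at random and keep the chosen forms in which $f$ comes after $e$. Some order keeps at least $6s_E$ forms. They are linearly independent: in a vanishing combination, look at the column of the first $e$ that owns a non-zero coefficient. Therefore $r\ge\max\{12s_J,6s_E\}\ge4(s_J+s_E)\ge2s$. $\square$

### 3.3 Proof of Theorem 1

Fix $r$ and a hint string, and condition on the costs outside $J\times E$. Run the decoder on an arbitrary tape $v\in\mathbb R^r$. Let it abort if a value is outside its prescribed interval, if an instruction cannot be carried out, or if it does not produce $r$ independent forms.

By Lemma 3, we need only consider strings for which at most $r/2$ entries are read in (a). Each other entry lies in an interval of length $4\varepsilon$ determined by the earlier entries. Hence the accepted tapes have volume at most $(16l\varepsilon)^{r/2}$.

For a list $F$ of forms, let $\mathcal B_F$ be the set of tapes with output $F$. These sets are measurable and pairwise disjoint. The vector $Fw$ of values has density at most $\phi^r$. Indeed, $F$ has a non-singular integer $r\times r$ submatrix, and we may condition on the remaining entries of $w$. The probability that the string describes an actual interval is thus at most

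$$\sum_F\Pr(Fw\in\mathcal B_F)\le\phi^r\sum_F\operatorname{vol}\mathcal B_F\le\phi^r(16l\varepsilon)^{r/2}.$$

By Lemmas 2 and 3, there are $(\nu\phi)^{O(r)}$ relevant strings, and $r\ge4$. So there is $A=(\nu\phi)^{O(1)}$ such that the following holds for $\varepsilon\le1/(4A)$. The probability that the costs are regular and some run has an $\varepsilon$-slow recurrent interval of at most $T_0$ steps is at most

$$\sum_{r\ge4}(A\varepsilon)^{r/2}\le2(A\varepsilon)^2.$$

All partition values lie in $[-nl,nl]$. By Lemma 1, a run with more than $tT_0+4$ iterations has such an interval for $\varepsilon=2nl/t$. Summing over $t$ shows that regular costs contribute $O(nlAT_0)$ to $\mathbb E(T)$. Since $T\le2^l+3$, the other costs contribute $O(1)$. $\square$

## 4 A Lower Bound for Shortest Paths

In this section and the next, $k$ is fixed and $m$ is a large parameter. *Polynomial* means bounded by a polynomial in $m$. *With high probability* means with probability $1-m^{O(1)}2^{-m}$. We put $\eta=2^{-4m}$ and write $a\approx b$ if $a$ and $b$ differ in each entry by at most $m^{O(1)}\eta$.

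Each cost is the sum of a prescribed *mean* of polynomial magnitude and a *noise* variable. Means not mentioned are zero. The noise variables are independent and symmetric, and their absolute values sum to at most $1/100$. Uniform noise on an interval of inverse polynomial length has these properties.

In our final instances all feasible solutions have the same cardinality. A common shift and rescaling therefore moves the costs into $[0,1]$ without affecting the heuristic.

### 4.1 Cancelling Noise

We use a theorem of Frankl and Rödl [10]: there is $\gamma>0$ such that, for $N$ divisible by four, every subset of $\{\pm1\}^N$ with more than $(2-\gamma)^N$ elements contains two orthogonal vectors. Let $N(d)$ be the least power of two that is at least $(dm)^2$.

**Lemma 4** *Let $v_1,\dots,v_N$, where $N=N(d)$, be random vectors in $[-1,1]^d$ whose joint law is unchanged when any one of them is negated. With probability at least $1-2^{-m}$, some $N/2$ of them have a sum in $[-\eta,\eta]^d$.*

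**Proof** We may fix the $v_i$ and multiply them by uniform random signs $\sigma\in\{\pm1\}^N$. Divide $[-N,N]^d$ into $(2N/\eta)^d$ cubes of side $\eta$. Call $\sigma$ isolated if there is no $\sigma'$ orthogonal to $\sigma$ with $\sum\sigma_i'v_i$ in the same cube as $\sum\sigma_iv_i$.

Each cube accounts for at most $(2-\gamma)^N$ isolated vectors. So $\sigma$ is isolated with probability at most $(2N/\eta)^d(1-\gamma/2)^N\le2^{-m}$. Otherwise, take the $N/2$ indices where $\sigma$ and $\sigma'$ differ. $\square$

A *switch* is a decision that, when turned on, adds a vector to some quantity in $\mathbb R^d$. A *batch* for $v$ consists of $N(d)$ switches, each adding $2v/N(d)$ plus noise as in Lemma 4. Turning on a suitable half of them adds $\approx v$.

A *trimmer* of range $B$, a polynomial power of two, consists of $10md$ batches. There is one for each unit vector multiplied by each of the numbers $\pm2^{-i}B$, $0\le i<5m$. By binary expansion, with high probability a trimmer can produce *every* vector in $[-B,B]^d$ up to $\approx$. Its number of switches does not depend on $B$.

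### 4.2 Programmable Offsets

The next lemma lets the start partition encode offsets that are chosen after the noise is known.

**Lemma 5** *Let $X\subseteq\{0,1\}^E$ contain a solution $x^0$ such that every other solution uses an element outside $x^0$. Let $J$ be a set of* active *scenarios. Suppose that $|E|$, $|J|$, the costs and $B$ are polynomial. One can add polynomially many* passive *scenarios, and polynomially many pairs of elements from each of which a solution picks exactly one, so that the following holds with high probability.*

*For all $\theta_i\in[-B,B]^E$ and $\beta_{ji}\in[-B,B]$, where $i<k$ and $j\in J$, the passive scenarios can be placed so that they never move and the heuristic obeys these rules:*

- *class $k$ uses $x_k=x^0$, and class $i<k$ uses a minimizer $x_i$ of $(\theta_i'+\sum_{j\in S_i\cap J}\xi_j)^\top x$ over $X$;*
- *an active scenario $j$ joins a class minimizing $\beta_{ji}'+\xi_j^\top x_i$.*

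*Here $\theta'\approx\theta$, $\beta'\approx\beta$ and $\beta_{jk}=0$.*

**Proof** There are $p$ passive scenarios, including one *anchor* in each class. Every passive scenario $u$ has its own pair $\{0_u,1_u\}$. It has mean $-(p+1)H$ on $1_u$ and mean $H$ on each other $1_{u'}$. We choose $H$ last, larger than one plus the sum of the absolute values of all other means.

The class containing $u$ then picks $1_u$, and all other classes pick $0_u$. The mean cost of $u$ on the pairs is at most $-2H$ in its own class and at least $H$ elsewhere. So $u$ stays wherever it is placed. We give the anchor of class $k$ such large means on the elements of $E$ outside $x^0$ that $x_k=x^0$.

The remaining passive scenarios lie in class $k$ by default. Placing $u$ in class $i<k$ instead adds $\xi_u$ to the weights of class $i$ on $E$. It also adds $\xi_{j,1_u}-\xi_{j,0_u}$ to the cost $\tilde\beta_{ji}$ that an active scenario $j$ pays on the pairs in class $i$. The means of both effects are ours to choose. We use such switches to form one trimmer of dimension $|E|+|J|$ for each $i<k$.

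The sum $\sum_{i\le k}\tilde\beta_{ji}$ does not depend on the placement. It is $O(1)$, since the means of opposite batches cancel. Only differences between the $\tilde\beta_{ji}$ matter, so we shift the targets $\beta_{j1},\dots,\beta_{jk}$ by a common amount to give them this sum. Trimmers of range $O(B+1)$ now produce all targets. $\square$

### 4.3 The Construction

A *threshold network* has binary units $x_a$ and $y_j$, weights $W_{aj}$, and biases $b_a,c_j$. One round sets $x_a=1$ if and only if $b_a+\sum_jW_{aj}y_j>0$, and then $y_j=1$ if and only if $c_j+\sum_aW_{aj}x_a>0$. Exponentially long transients of such networks are classical [11]. We include a construction for completeness.

**Lemma 6** *For each $h$, there is a network with $5h$ units, even weights and odd biases of magnitude $2^{O(h\log(h+1))}$, that visits at least $2^h$ distinct vectors $y$ when started at $y=0$.*

**Proof** Start with the empty network. Suppose a network with $d$ $y$-units visits distinct vectors $y^0=0,\dots,y^t$. Let $D$ be the least even integer exceeding the sum of all its absolute weights and biases by at least three, and put $D'=Dd+2$. Add $y$-units $g,g'$ with bias $-1$. Add three $x$-units with inputs

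$$1-2\|y-y^t\|_1+2g-4g',\qquad -1-D\|y\|_1+D'(g-g'),\qquad -1+2g+(D'+6)g'.$$

These expressions are affine on binary vectors and define all new weights.

Until $y^t$ is reached, the new units are off. Then the first new $x$-unit turns on $g$. In the next round, the second and third are on, which resets $y$ to zero and turns on $g'$. From then on only the third is on, so $g=g'=1$ and the old sequence is repeated. The number of distinct vectors at least doubles, and the sum of the magnitudes grows by a factor $O(d+1)$. $\square$

**Theorem 2** *For every fixed $k\ge2$, there are $c>0$ and arbitrarily large $\phi$-smooth instances of (mEm) for the Shortest Path Problem on directed square grids, with $\phi=\nu^{O(1)}$ and costs in $[0,1]$, such that $T\ge2^{\nu^c}$ with probability $1-o(1)$.*

**Proof** Take the network for $h=\lfloor\sqrt m\rfloor$ and divide its weights and biases by $2^m$. They now lie in $[-1,1]$, and each input has absolute value at least $2^{-m}$.

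The active scenarios are the $y$-units. The graph is a series of gadgets, one for each $x$-unit $a$. A gadget consists of a *bypass* arc in parallel with a chain of pairs of parallel arcs. Choosing the second arc of a pair instead of the first is a switch. We choose the means so that each chain is a trimmer for its vector of costs to the active scenarios. With high probability, it contains a path that costs every scenario $j$ an amount $\approx-W_{aj}$ relative to the bypass.

Apply Lemma 5, where $x^0$ uses all bypasses and the new pairs are appended in series. In class 1, give large offsets to the chain arcs outside the chosen paths, and offset $b_a$ to bypass $a$. Put $\beta_{j1}=-c_j$, and make $\beta_{ji}$ large for $1<i<k$. Read $y_j=1$ as membership in class 1, and $x_a=1$ as class 1 using chain $a$. Started with all active scenarios in class $k$, the heuristic follows the network for at least $2^h-1$ iterations.

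It remains to embed the graph in a grid. Draw each pair as a unit square, place series components along the diagonal, and route each bypass around its chain. Give all unused grid arcs a prohibitive mean in every scenario. The noise on a subdivided arc is still symmetric, and $\nu$ is polynomial in $m$. $\square$

## 5 A Lower Bound for Three Spanning Trees

**Theorem 3** *For every fixed $k\ge3$, there are $c>0$ and arbitrarily large $\phi$-smooth instances of (mEm) for the Spanning Tree Problem on complete graphs, with $\phi=\nu^{O(1)}$ and costs in $[0,1]$, such that $T\ge2^{\nu^c}$ with probability $1-o(1)$.*

It suffices to treat the problem of picking one element from each of several disjoint *parts*. To see this, take a path whose edges have very negative means in every scenario. Add one vertex for each part, and represent the elements of the part by edges from this vertex to the path. Give all remaining edges prohibitive means.

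Each part has a *default* element, and $x^0$ consists of the defaults. We measure the cost of an element relative to the default of its part, which affects no decision. By Lemma 5, we may choose offsets after seeing the noise.

We use three classes and make any others unattractive through $\beta$. Class $\mathcal M$ stores a binary counter. Class $\mathcal C$ runs a program that increments it. Class $\mathcal O$ is class $k$, where every active scenario pays zero. This third class allows $\mathcal C$ to cycle through polynomially many sets of scenarios while $\mathcal M$ takes exponentially many. With two classes, that is impossible.

Put $\delta=2^{-2m}$ and $\delta'=2^{-3m}$. Class $\mathcal C$ has $\beta_{j\mathcal C}=0$, and we write $\beta_j$ for $\beta_{j\mathcal M}$.

### 5.1 The Memory

Each bit $b\in\{1,\dots,m\}$ owns $N=N(2)$ *holders*, two *probes* $p_{b0},p_{b1}$, and as many *writers* as a one-dimensional trimmer has switches. These are the *data scenarios*. Let $R$ be their number and put $K=N(R)/2$, so that $K\ge N$.

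Each bit also owns $2K$ parts with two elements, called *cells*. A cell is *up* if its non-default element is picked. A data scenario $j$ has mean $-\pi_j$ on the non-default element of every cell of its bit. We call $\pi_j$ its *pressure*.

- Holders have pressure $K+1$.
- The probes $p_{b0}$ and $p_{b1}$ have pressures $1/8$ and $-1/8$.
- The pressures of the writers are the means of a trimmer of range $2K$.

By Lemma 4, each bit has $K$ cells whose noise sums to $\approx0$ for every data scenario. Keep the lexicographically first such set, and call its cells $(b,1),\dots,(b,K)$. In class $\mathcal M$, the non-default element of $(b,t)$ gets offset $t$. Large offsets keep the discarded cells down in $\mathcal M$ and all cells down in $\mathcal C$.

The weight of $(b,t)$ in $\mathcal M$ is therefore $t$, minus the total pressure of the scenarios of bit $b$ in $\mathcal M$, plus noise. The cell is up if this weight is negative. Bit $b$ has *level* $u_b$ if exactly its first $u_b$ cells are up. Levels $0$ and $K$ represent the values $0$ and $1$.

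Let $g_j(b,u)$ be the noise of $j$ summed over $(b,1),\dots,(b,u)$. Then $g_j(b,0)=0$ and $g_j(b,K)\approx0$. In class $\mathcal M$, a scenario $j$ of bit $b$ pays

$$\mu_j=\beta_j-\pi_ju_b+\sum_{b'}g_j(b',u_{b'}). \tag{1}$$

For writers and probes, choose $\beta_j$ so negative that always $\mu_j\le-1$. For the holders of bit $b$, define $\beta_j$ by

$$\tfrac12K(K+1)+\tfrac N2\big(\beta_j-K(K+1)\big)=-2^{b-m}. \tag{2}$$

Then $\beta_j\ge1$ and $\beta_j-K(K+1)\le-1$.

A scenario outside $\mathcal C$ is called *released*. Its cheapest option outside $\mathcal C$ costs $\min\{\mu_j,0\}$, its *outside cost*. Released writers and probes lie in $\mathcal M$. Released holders lie in $\mathcal M$ if their bit is $1$ and in $\mathcal O$ if it is $0$, and so they preserve its value.

Negating all cell noise of one data scenario does not affect which cells are kept. Lemma 4 therefore applies across scenarios as well. With high probability, we obtain the following sets for all bits $a\ne b$ and all $1\le t\le K$.

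- A set $Z(a,t,b)$ of $N/2$ holders of $b$ with
$$\sum_{j\in Z(a,t,b)}g_j(a,t-1)\approx0\approx\sum_{j\in Z(a,t,b)}g_j(a,t). \tag{3}$$
- Sets $Y^\pm(a,t)$ of writers of $a$ which, together with all probes and the offset, give $(a,t)$ weight $\approx\pm\delta'$.

We also fix an arbitrary set $Z_b$ of $N/2$ holders of $b$. For $0\le u\le K$, we fix a set $Y(a,u)$ of writers of $a$ with total pressure $u+1/2$.

### 5.2 The Program

At rest, the released data scenarios are the probes and the sets $Z_b$. To *replace* a released set by another means to exchange them with $\mathcal C$ in one iteration. The following procedure changes bit $a$ from $0$ to $1$.

> **Raise**$(a)$
> 1. Replace $Z_a$ by $Y(a,0)$.
> 2. For $t=1,\dots,K$:
>    - for each $b\ne a$, read bit $b$ and replace its released holders by $Z(a,t,b)$;
>    - replace the released writers by $Y^-(a,t)$, and then by $Y(a,t)$.
> 3. For each $b\ne a$, read bit $b$ and replace its released holders by $Z_b$.
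> 4. Replace the released writers by $Z_a$.

The procedure Lower$(a)$ starts with $Y(a,K)$ instead, runs through $t=K,\dots,1$, and uses $Y^+(a,t)$ followed by $Y(a,t-1)$.

The main loop starts with $a=1$ and reads bit $a$. If it is $1$, the loop calls Lower$(a)$ and continues with $a+1$. If it is $0$, the loop calls Raise$(a)$ and returns to the start. The program stops when $a=m+1$. From the counter value zero, it performs $2^m-1$ increments.

We represent the program by a directed graph with a polynomial set $\mathcal Q$ of *states*. Each replacement is one arc. Reading bit $b$ is a *read state* with arcs to two *outcome states*. In outcome $v\in\{0,1\}$, the probe $p_{bv}$ is in $\mathcal C$. It is released on the next arc, together with the next replacement. Inside a procedure, the arcs leaving the two outcomes lead to the same state.

We subdivide every arc that does not leave a read state by $10mN(1)$ *idle states*. In these, the data scenarios are placed as at the head of the arc.

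Each state gets its own active scenario, its *clock*, except that the two outcomes of a read state share one. Clocks have $\beta_j=1$, so released clocks lie in $\mathcal O$. Let $S_q$ be the set of active scenarios intended to be in $\mathcal C$ in state $q$. It contains the clock of $q$ and no other clock.

A clock or probe is *forbidden* at $q$ if it belongs neither to $S_q$ nor to $S_{q'}$ for a successor $q'$ of $q$. This does not depend on the noise. By construction:

> (F) If $q'$ is neither $q$ nor a successor of $q$, then $S_{q'}$ contains a scenario forbidden at $q$.

A state determines the level of the bit being written, if there is one. Together with the values of the other bits, it determines an *intended partition*. For this partition, $\mathcal M$ does choose the intended levels. The cell $(a,t)$ has weight $\approx\pm\delta'$ while $Y^\pm(a,t)$ is released, and by (3) this holds whatever the other bits are. In all other cases, each kept cell has weight of the correct sign and of absolute value at least $1/3$.

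We next find prices that class $\mathcal C$ should charge. An *array* $c$ assigns to each state $q$ a vector $c_q$ indexed by the active scenarios. For an arc $(q,q')$, put

$$\omega_c(q,q')=c_q^\top(\mathbf1_{S_{q'}}-\mathbf1_{S_q}).$$

We call $c$ *exact* if there is a potential $\psi$ with $\omega_c(q,q')=\psi_{q'}-\psi_q$ on all arcs.

**Lemma 7** *There is an exact array $c$ of polynomial magnitude, depending only on the cell noise, with the following property. Suppose that, whenever the active scenarios in $\mathcal C$ are $S_q$, its solution costs each active scenario $j$ an amount within $\delta/2$ of $c_{qj}$, or possibly more if $j$ is forbidden at $q$. Then the heuristic, started at an intended partition, follows the program.*

**Proof** Suppose $j$ enters or leaves $\mathcal C$ on an arc out of $q$. Its outside cost when making this move is $\approx o_{qj}$ for a number $o_{qj}$ depending only on $q$ and $j$. For a clock, this number is zero. For a data scenario, it follows from (1). The level of its own bit is known, and only the bit being written contributes non-negligible noise. For the probe $p_{bv}$ at a read state, the relevant level is $vK$.

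For such $j$, put $c_{qj}=o_{qj}+\delta$ if $j\in S_q$, and $c_{qj}=o_{qj}-\delta$ otherwise. For all other $j$, put $c_{qj}=-B$ if $j\in S_q$ and $c_{qj}=B$ otherwise, where $B-1$ bounds the absolute outside costs.

These prices cause exactly the intended moves. In particular, at a read state the probe of the wrong outcome stays out, since its outside cost is $\approx o_{qj}-K/8$.

We claim that $\omega_c$ is positive around every directed cycle. For an intended partition, let $\Phi$ be the sum of the offsets of the up cells plus the costs $\mu_j$ of the active scenarios in $\mathcal M$.

Consider a bit $b$ that is not being written and whose probes are both released. Changing its value from $0$ to $1$ raises its cells and moves $N/2$ holders from $\mathcal O$ to $\mathcal M$. The pressures of its probes cancel. The noise cancels by $g_j(b',K)\approx0$ and (3). By (2), $\Phi$ thus changes by $\approx-2^{b-m}$. Consequently, there are numbers $e(q)$ with

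$$\Phi\approx e(q)-\sum_b2^{b-m}v_b,$$

where $v_b$ is the value of bit $b$. A bit being written counts with its old value until Step 4.

Along an arc, the moves of the scenarios decrease $\Phi$ by $\omega_c(q,q')$, up to $m^{O(1)}\delta$. The subsequent change of a cell, if any, affects $\Phi$ by $O(\delta')$. Every arc is taken for some values of the bits. Hence, up to $m^{O(1)}\delta$, the number $\omega_c(q,q')$ equals $e(q)-e(q')$ plus the increase of $\sum_b2^{b-m}v_b$ on that arc.

A simple directed cycle passes through Lower$(1),\dots,$ Lower$(a-1)$ and Raise$(a)$ for some $a$. Its total is therefore at least

$$2^{a-m}-\sum_{b<a}2^{b-m}-m^{O(1)}\delta=2^{1-m}-m^{O(1)}\delta>0.$$

Let $\psi_q$ be the distance from the start state to $q$ with arc lengths $\omega_c$. Then $\omega_c(q,q')\ge\psi_{q'}-\psi_q$. Equality holds on arcs into outcome states, which have only one predecessor. Every other arc is the only arc leaving its tail $q$. We obtain equality there by increasing the price of the clock of $q$, which is meant to leave anyway. $\square$

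### 5.3 Realizing the Prices

We now add parts, called *tokens*, whose optimal elements in class $\mathcal C$ charge these prices. Offsets keep all tokens at their defaults in $\mathcal M$.

Let $d$ be the number of entries of an array. Let $B'$ be a polynomial power of two bounding all entries of $c$. Let $\mathcal D$ consist of zero and the unit vectors multiplied by $\pm2^i$, where $2^{-6m}\le2^i\le B'$. Let $h_q$ be the vector with entry $-\delta'$ at the clock of $q$, a large polynomial entry $L$ at each scenario forbidden at $q$, and zeros elsewhere.

There are $5md$ groups of $N(d)$ tokens. Besides its default, a token has one element for each state $q$ and each triple from $\mathcal D$. The mean cost vector of this element is $h_q$ plus the sum of the triple. These means do not depend on any noise. We condition on the cell noise, which fixes $c$ and the sets $S_q$.

**Decomposing the prices.** Ignoring directions, choose a spanning tree of the program graph that contains all arcs leaving read states. Each non-tree arc lies on a subdivided arc, and only its own fundamental cycle uses that path. The *defects* of an array $v$ are the signed sums of $\omega_v$ around the fundamental cycles. They vanish if and only if $v$ is exact.

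On each of these paths, fix an idle state. Changing its entry at its own clock changes only the corresponding defect, by the same amount up to sign. Removing all defects in this way is a linear map that fixes $c$.

Write $c$, up to $\approx$, as a sum of $5md$ arrays, each having at most one non-zero entry $\pm2^{-i}B'$ with $0\le i<5m$. An array with single entry $\lambda$ has defects in $\{0,\pm\lambda,\pm2\lambda\}$. Apply the linear map to each summand, multiply by $2/N(d)$, and assign the result to one group. Each token thus gets an exact array $v$ in which every $v_q$ is a sum of two vectors from $\mathcal D$. If we use half of each group, these arrays add up to $\approx c$.

**Selecting elements within a token.** For each state $q$, select an element $e_q$ whose first two vectors sum to $v_q$. Its third vector is zero unless $q$ is idle. In that case it may be any multiple of the unit vector of the clock of $q$ that lies in $\mathcal D$ and has norm at most $1/2$. Write the realized cost vector of $e_q$ as $h_q+v_q+\zeta_q$. The array $\zeta$ collects the third vectors and the noise.

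With all third vectors zero, the defects of $\zeta$ lie in $[-1,1]$. The idle states on each path provide a trimmer of range one for its defect. So with high probability there is a selection for which all defects of $\zeta$ are at most $6m\eta$ in absolute value. Choose uniformly among such selections, and put $\zeta=0$ if there is none.

The law of $\zeta$ is symmetric. Indeed, negating the noise of the token and interchanging opposite third vectors preserves the distribution and the defect condition, and it negates $\zeta$. The arrays $\zeta$ of different tokens are independent and lie in $[-1,1]^d$.

**Selecting tokens.** By Lemma 4, we can choose half of each group so that its arrays $\zeta$ sum to $\approx0$. Offsets keep the other tokens at their defaults.

For a chosen token, the defects of $v+\zeta$ are $\approx0$. Hence there is a potential $\psi$ with $\omega_{v+\zeta}(q,q')\approx\psi_{q'}-\psi_q$ on all arcs. Its magnitude is polynomial and independent of $L$. Give all unselected elements, including the default, prohibitive offsets in $\mathcal C$. Choose the offset of $e_q$ so that its weight, when the active scenarios in $\mathcal C$ are $S$, is

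$$\psi_q+(h_q+v_q+\zeta_q)^\top(\mathbf1_S-\mathbf1_{S_q}).$$

Now let $S=S_{q'}$. The element $e_{q'}$ has weight $\psi_{q'}$. If $q$ is a predecessor of $q'$, then $e_q$ has weight $\approx\psi_{q'}+\delta'$, since the clock of $q$ has left. For any other $q$, property (F) contributes at least $L$ to the weight of $e_q$, and we choose $L$ to dominate all other terms. Thus the token picks $e_{q'}$, even with the errors of Lemma 5.

**Proof of Theorem 3** Let $U$ be the number of chosen tokens. In state $q$, the solution of $\mathcal C$ has cost vector $\approx c_q+Uh_q$. Since $U\delta'=o(\delta)$, the hypothesis of Lemma 7 holds.

All sizes, means and offsets are polynomial in $m$. We applied Lemma 4 polynomially many times, so all choices exist with high probability. Start at the intended partition for the start state and the counter value zero, with the passive scenarios placed by Lemma 5. The heuristic then performs $2^m-1$ increments, and each takes at least one iteration. $\square$

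## 6 Conclusion

For fixed $k$ and the worst start partition, the alternating heuristic has polynomial smoothed complexity for spanning trees exactly when $k\le2$. For shortest paths, this holds only in the trivial case $k=1$. Independent noise in the costs thus explains the speed of the heuristic for two trees. In the other cases, noise of inverse polynomial magnitude does not suffice on its own.

We made no attempt to optimize exponents, and our bounds are far from the iteration counts seen in practice. It remains open whether the lower bounds persist for a start chosen independently of the costs, and whether Theorem 3 holds for constant $\phi$.
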